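# Equilibria Without Fresh Messages: A Stalk-Dimension Gap for Delay-Tolerant Piecewise-Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks compute by iterating to a fixed point, and on a distributed system they must reach it from stale messages. Sheaf models replace scalar edge weights by matrices in the hope of obtaining richer equilibria under the same guarantee. We determine how much can be gained for bounded piecewise-linear networks with rational weights and Boolean inputs. Call a network *delay-tolerant* if it converges to the same point from every initial message history under every bounded-staleness schedule.

With one scalar per node and nondecreasing activations, the equilibrium of a delay-tolerant network is computable in polynomial time. With eleven coordinates per node, delay tolerance imposes no restriction beyond uniqueness. Every network can be compiled in polynomial time into one on a new bounded-degree graph, with $11\times11$ weight blocks from a fixed finite list. On every input where the original equilibrium is unique, the compiled network is delay-tolerant and reproduces it exactly.

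Uniform polynomial-size families of the two kinds therefore compute, respectively, exactly the polynomial-time functions and exactly the functions with a unique certificate that can be found in PPAD. The resulting size gap is superpolynomial if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. We give no bound on convergence time.

## 1 Introduction

An implicit graph neural network (IGNN) outputs a solution of
$$h^\star=T(h^\star;x),$$
where $T$ is one round of message passing (Bai et al., 2019; Gu et al., 2020). Inference repeats $T$ until the state settles, so a model of fixed size can use an unbounded amount of computation at test time. When the nodes are separate devices, they update at different times and read outdated states. A useful model must reach the same equilibrium regardless (Solodova et al., 2025).

The usual way to ensure this is to make $T$ a contraction in a maximum-type metric. Contraction is only a sufficient condition, so it does not tell us what tolerance of delays really costs.

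Bourgerie, Girdzijauskas and Fodor (2026) ask whether matrix-valued transformations along edges can make equilibria more expressive while keeping three guarantees: uniqueness, global convergence, and convergence under bounded staleness. They propose a sheaf architecture, SheafDEQ, and give experimental evidence in its favour.

Without the third guarantee, a network with matrix weights is just a larger scalar network, since a node with $d$ coordinates can be split into $d$ nodes. With delays the split is no longer harmless. The coordinates of one message arrive together, while $d$ scalar messages need not. We show that this difference governs what an equilibrium can compute.

For bounded piecewise-linear networks with rational weights and Boolean inputs, we prove the following.

- **Scalar equilibria are easy (Theorem 3.1).** Suppose a scalar network with nondecreasing activations converges for every delay bound and every initial history. Then polynomially many linear programs find its equilibrium. Signed weights and self-loops are unrestricted.
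- **Eleven coordinates remove the restriction (Theorem 3.3).** Every unique equilibrium is reproduced by a polynomially larger network, on a new graph, with stalk dimension 11. That network converges from every initial history, even under unbounded delays. The original iteration need not converge at all.
- **Both classes have exact descriptions (Theorem 4.1).** Uniform delay-tolerant families compute polynomial time in dimension 1 and unique-certificate PPAD in dimension 11. Under a cryptographic assumption, the two classes differ.

Section 2 fixes the model and discusses earlier work. Section 3 states the two main theorems, and Section 4 derives their consequences for expressivity. The longer proofs are in the appendices.

## 2 Background and Related Work

**Equilibrium networks.** Let $\sigma(t)=\min\{1,\max\{0,t\}\}$, applied entrywise. This is the piecewise-linear counterpart of a shifted $\tanh$. A *network of stalk dimension $d$* on a finite graph has states $h_v\in[0,1]^d$ and update
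$$
T_v(h;x)=\sigma\Big(A_{vv}h_v+\sum_{u\sim v}A_{vu}h_u+b_v(x)\Big). \tag{1}
$$
The blocks $A_{vu}$ are rational $d\times d$ matrices. The bias $b_v$ is a rational affine function of the input $x\in\{0,1\}^m$. Unused coordinates are padded with zeros.

A network is *scalar* if $d=1$. In a scalar network we allow each node its own activation $\varphi_v:\mathbb R\to[0,1]$, which may be any continuous nondecreasing function with finitely many rational affine pieces. The *size* of a network is the bit length of its description. Updates use exact real arithmetic.

**Sheaf propagation.** A cellular sheaf $\mathcal F$ attaches a restriction matrix to each incidence of a node and an edge. These matrices define a degree-normalized Laplacian $\Delta_{\mathcal F}$. Sheaf convolution applies $(I-\Delta_{\mathcal F})(I\otimes W)$, with a shared stalk-mixing matrix $W$ (Bodnar et al., 2022; Bourgerie et al., 2026).

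For a fixed sheaf this operator has the block form in (1). Conversely, every block operator in (1) is realized by a sheaf convolution with twice the stalk dimension (Appendix D). We therefore work with blocks.

**Stale messages.** An *execution* starts from an arbitrary finite history $h(t_0),\dots,h(0)$ of states. In each slot $t\ge0$, some nodes update and the others keep their states. An updating node $v$ evaluates $T_v$ on its own current state and on neighbour states $h_u(\tau_{vu}(t))$, where $t_0\le\tau_{vu}(t)\le t$.

The execution is *admissible* if every node updates infinitely often and every $\tau_{vu}(t)$ tends to infinity. It has *bounded staleness* if, for some $B$, every node updates in every $B$ consecutive slots and $t-\tau_{vu}(t)\le B$. These are the totally and partially asynchronous models of Bertsekas and Tsitsiklis (1989). The initial history represents messages already in transit.

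A network is **delay-tolerant** at $x$ if all executions with bounded staleness converge to the same point. That point is then its only fixed point. Every contraction in a weighted maximum norm is delay-tolerant.

**Complexity classes.** An *End-of-Line* instance is a directed graph on bit strings with in-degrees and out-degrees at most one. Circuits compute successors and predecessors, and the vertex $0$ is a source. A solution is any other vertex with exactly one incident edge. PPAD consists of the search problems that reduce to this one (Papadimitriou, 1994). We use two known facts.

- Suppose a self-map of a cube is given by a circuit with rational affine gates, $\max$ and $\min$. Finding an exact rational fixed point is in PPAD (Etessami and Yannakakis, 2010).
- Suppose a self-map of a cube can be evaluated in polynomial time and has an exponentially bounded Lipschitz constant. Finding a point with exponentially small residual is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

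Let $f$ be defined on a set $D$ of bit strings, with outputs of a prescribed polynomial length. We write $f\in\mathsf{UPPAD}$ if there are polynomial-time algorithms with the following properties for every $x\in D$.

1. A test accepts exactly one string $w(x)$ of a prescribed polynomial length.
2. An End-of-Line instance is built from $x$, and a decoder maps each of its solutions to $w(x)$.
3. The value $f(x)$ is computed from $(x,w(x))$.

**Relation to prior work.** Chazan and Miranker (1969) showed that a scalar linear iteration tolerates all delays exactly when $\rho(|A|)<1$. Bertsekas and Tsitsiklis (1989) analyse nonlinear iterations through nested boxes. Theorem 3.1 is an algorithmic converse for saturating networks. Its proof draws on three earlier ideas:

- interval embeddings of implicit networks (Jafarpour et al., 2022);
- trap spaces of Boolean networks (Paulevé et al., 2020);
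- monotone pivoting, as in Eisenberg and Noe (2001).

On expressivity, Rosenbluth and Grohe (2025) characterize recurrent GNNs that run synchronously from a prescribed state. Liu et al. (2025) characterize the equilibria of regular contractive operators without a bound on model size. Neither result concerns delays.

Biggar, Papadimitriou and Piliouras (2026) asked whether efficiently computable dynamics can converge globally to Nash equilibria, and Wang (2026) constructs such updates. This is the closest work to Theorem 3.3, and we claim no novelty for synchronous convergence to solutions of PPAD problems. Our contribution is to distribute such a computation over single-layer nodes of constant dimension, under arbitrary delays, while keeping the entire equilibrium unique.

That construction borrows the following tools:

- geometric encodings of paths (Hirsch et al., 1989; Chen and Deng, 2009);
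- backward execution (Bennett, 1973);
- the median of shifted copies (Fearnley et al., 2023);
- a Poincaré–Bendixson argument (compare Papadimitriou and Vishnoi, 2016).

Its message tags are a continuous analogue of the round numbers in a synchronizer (Awerbuch, 1985).

We do not use the convergence theorem of Bourgerie et al., or Theorem 3.7 of Sittoni and Tudisco (2024) on which it rests, because subhomogeneity alone does not control signed weights. For example, the map $h\mapsto\tanh(h_1-h_2,\,h_2-h_1)+\beta\mathbf 1$ fixes $(\beta+t,\beta-t)$ for all three roots of $t=\tanh 2t$.

| Stalk dimension | Guarantee | Computational power | Result |
|---|---|---|---|
| 1 | delay-tolerant | exactly polynomial time | Theorems 3.1, 4.1 |
| 2 | delay-tolerant | includes stopping simple stochastic games | Proposition 3.2 |
| 11 or more | delay-tolerant | exactly $\mathsf{UPPAD}$ | Theorems 3.3, 4.1 |
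| any | unique fixed point only | exactly $\mathsf{UPPAD}$ | Theorem 4.1 |

*Table 1: Equilibria of networks (1) that can be constructed in polynomial time.*

## 3 Delay tolerance and stalk dimension

### 3.1 Scalar stalks

A delay-tolerant network need not be a contraction, and it may take exponentially long to settle. In the scalar case, that time can always be saved.

**Theorem 3.1 (Scalar equilibria).** *There is a polynomial-time algorithm that takes a scalar network with nondecreasing piecewise-linear activations and an input $x$, and does one of the following.*

1. *It returns an exact fixed point.*
2. *It correctly reports that some execution with bounded staleness, from some initial history, does not converge.*

*In particular, it returns the equilibrium whenever the network is delay-tolerant at $x$.*

The algorithm shrinks an invariant box. During this process, the extreme preactivations of a node cross each breakpoint of its activation at most once. If the process stops before the box is a point, every nonconstant coordinate of a slightly smaller box can be pushed past both of its ends. An adversary who chooses the age of each scalar message separately can then sustain an oscillation. The proof is in Appendix A.

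The theorem also covers diagonal blocks of any dimension, since such a network is a disjoint collection of scalar ones. An extension to general $2\times2$ blocks would solve simple stochastic games in polynomial time.

**Proposition 3.2 (Two coordinates).** *Every stopping simple stochastic game can be converted in polynomial time into a delay-tolerant network of stalk dimension 2. The values of the game are linear readouts of its equilibrium.*

### 3.2 Stalks of dimension eleven

**Theorem 3.3 (Uniqueness suffices).** *There is a fixed finite list of $11\times11$ blocks for which the following hold.*

**(a)** *From any network $\mathcal N$ one can construct, in polynomial time, a network $\mathcal N'$ on a new graph of bounded degree, with blocks from the list. Whenever $\mathcal N$ has exactly one fixed point $h^\star$ at the input $x$, all admissible executions of $\mathcal N'$ at $x$ converge to one point. Designated coordinates of that point equal $h^\star$.*

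**(b)** *For every $f\in\mathsf{UPPAD}$ one can construct such a network for inputs of length $m$ in time polynomial in $m$. At each $x\in D$ of that length, all its admissible executions converge to one point. Designated coordinates of that point are the bits of $f(x)$.*

Because the list is fixed, the compiled networks are all instances of one weight-tied model with finitely many node and edge types. Only the labelled graph changes.

The proof, in Appendix B, has three ideas.

**A planar search.** We encode the search for the equilibrium in a nowhere-zero vector field on a square. The field points inward along the boundary, except at one short notch whose position spells out the answer. No closed curve can follow the field, so any path that keeps following it reaches the notch.

**Tagged messages.** One node holds the current position, and the other nodes form a circuit that evaluates the field there. The position has only two coordinates. Each gate can therefore send its value together with the position it refers to and a bound on the disagreement among its sources. This is where vector-valued messages are needed.

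**Cautious steps.** The node holding the position compares the tag with its current state and shortens its step by a multiple of the discrepancy. A stale message can stall the search temporarily, but it cannot push the position against the field. No clock or counter is involved, so the auxiliary coordinates create no further fixed points.

## 4 Expressivity at equilibrium

### 4.1 Exact characterization

A *family* consists of one network for each input length $m$, constructible in time polynomial in $m$. It *computes* $f$ if, for every $x\in D$, the fixed point is unique and its designated coordinates are the bits of $f(x)$. It is delay-tolerant if its networks are delay-tolerant at every $x\in D$.

**Theorem 4.1.**

**(a)** *A function is computed by a delay-tolerant scalar family if and only if it is computable in polynomial time on $D$.*

**(b)** *The following are equivalent:*

1. *$f$ is computed by some family, with no convergence requirement;*
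2. *$f$ is computed by a delay-tolerant family of stalk dimension 11;*
3. *$f\in\mathsf{UPPAD}$.*

*Proof.* (a) One direction is Theorem 3.1. Conversely, a Boolean circuit is a scalar network with gates $\sigma(y+y'-1)$ and $\sigma(1-y)$. Its dependencies are acyclic, so it settles in every admissible execution.

(b) Theorem 3.3(b) gives (3)⇒(2), and (2)⇒(1) is immediate. For (1)⇒(3), let $w(x)$ list the coordinates of the fixed point in lowest terms, padded to a fixed length. By the first fact in Section 2, this string has polynomial length and finding it is in PPAD. It is verified by evaluating $T$ once. ∎

**Corollary 4.2.** *Assume that indistinguishability obfuscation and injective one-way functions exist with subexponential security against circuits. Then some function computed by a delay-tolerant family of stalk dimension 11 is not computed by any sequence of delay-tolerant scalar networks of polynomial size, uniform or not.*

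*Proof.* An instance of Sink-of-Verifiable-Line consists of a successor circuit $S$, a start $z$, an integer $t$, and a verifier. For indices $i\le t$, the verifier is promised to accept $(y,i)$ exactly when $y=S^{i-1}(z)$. The task is to find $S^{t-1}(z)$.

Bitansky, Paneth and Rosen (2015) show that this problem reduces to End-of-Line and that, under the assumption, it has no polynomial-size circuits. Its answer is unique and verifiable, so it lies in $\mathsf{UPPAD}$. Delay-tolerant scalar networks of polynomial size would give polynomial-size circuits by Theorem 3.1. ∎

An unconditional separation would be a superpolynomial circuit lower bound, because scalar networks contain all Boolean circuits.

### 4.2 Smooth and adaptive propagation

SheafDEQ uses $\tanh$ and state-dependent restriction maps, so it does not have the form (1). Equilibria of such models can still be approximated to exponential accuracy if their conditioning is at most exponential. Norms below are maximum norms.

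**Proposition 4.3.** *Let $T_x$ be self-maps of $[0,1]^n$, with $n$ polynomial in $|x|$, that can be evaluated to any requested number of bits in polynomial time. Let $K=2^{\mathrm{poly}(|x|)}$. Suppose that for every $x\in D$:*

1. *$T_x$ is $K$-Lipschitz;*
2. *it has a fixed point $h^\star$ with $\|h-h^\star\|\le K\|T_x(h)-h\|$ for all $h$;*
3. *the ball of radius $1/K$ about $h^\star$ lies in the cube, and $T_x$ has a $K$-Lipschitz Jacobian on it.*

*Then, for every polynomial $r$, a delay-tolerant family of stalk dimension 11 outputs the description of a rational point within $2^{-r(|x|)}$ of $h^\star$.*

The proof is in Appendix C. The hypotheses do not require iteration of $T_x$ to converge.

## 5 Conclusion

For bounded piecewise-linear networks, the cost of tolerating stale messages depends on the stalk dimension. Scalar networks with nondecreasing activations are confined to polynomial time. Networks with eleven coordinates per node can reach every unique equilibrium, at a polynomial cost in size.

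These results concern representation and say nothing about training. The compiled networks live on a constructed graph, and under the assumption of Corollary 4.2 they cannot always settle in polynomial time. The oscillation in Theorem 3.1 may need a large delay bound, so that theorem does not restrict networks tuned to one known bound. The exact power of stalk dimensions 2 through 10 remains open.

## Appendix A. Proofs for small stalks

### A.1 Proof of Theorem 3.1

Fix the input and write
$$T_i(h)=\varphi_i\big(a_ih_i+s_i(h)\big),$$
where $s_i$ is affine and does not involve $h_i$.

**Boxes.** Encode a box $\prod_i[L_i,U_i]$ by the endpoint variables $y_{i-}=L_i$ and $y_{i+}=1-U_i$. They satisfy $y\ge0$ and $y_{i-}+y_{i+}\le1$. Increasing $y$ shrinks the box.

Let $s_i^-(y)$ and $s_i^+(y)$ be the minimum and maximum of $s_i$ on the box. Let $z_{i-}(y)$ be the minimum of $a_ih_i+s_i(h)$ on the box, and let $z_{i+}(y)$ be the negative of its maximum. Each $z_k$ is affine in $y$ with nonnegative coefficients. Put
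$$
\psi_{i-}(t)=\varphi_i(t),\qquad \psi_{i+}(t)=1-\varphi_i(-t),\qquad \Phi_k(y)=\psi_k(z_k(y)).
$$
The map $\Phi$ is order-preserving, and $T$ maps the box into itself exactly when $y\le\Phi(y)$.

Divide the domain of $\psi_k$ into its affine pieces, each closed on the left and open on the right. The *index* of the endpoint $k$ is the position, counted from the left, of the piece containing $z_k(y)$.

**The algorithm.** Start from $y=0$, the whole cube, and apply the following steps.

1. Maximize $\sum_k y_k$ over the invariant boxes for which every $z_k$ lies in the closure of its current piece. This is a feasible, bounded linear program. Replace $y$ by an optimal vertex. If an index has risen, repeat this step.
2. Look for a node $i$ with $a_i\ge0$ and a point $t\in[L_i,U_i)$ such that $\varphi_i(a_it+s_i^+(y))\le t$. If there is one, set $U_i=t$ and return to step 1.
3. Look for a node $i$ with $a_i\ge0$ and a point $t\in(L_i,U_i]$ such that $\varphi_i(a_it+s_i^-(y))\ge t$. If there is one, set $L_i=t$ and return to step 1. Otherwise stop.

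Steps 2 and 3 preserve invariance. For the moved endpoint this follows from the choice of $t$, and for the others it follows from monotonicity of $\Phi$. These steps also increase $\sum_k y_k$, so some index must rise, by optimality in step 1.

No step lowers an index. The number of repetitions is therefore at most twice the total number of breakpoints. Each linear program depends only on the network, the input and the indices, so bit lengths stay polynomial. Steps 2 and 3 test one-dimensional piecewise-linear inequalities. The algorithm thus runs in polynomial time.

If the final box is a point, it is a fixed point and we return it. Otherwise let $I=\{i:L_i<U_i\}$, and let $J$ be the set of endpoints of nodes in $I$. We construct a nonconvergent execution.

**A smaller box that expands.** For small $\delta\ge0$ supported on $J$, the vector $y+\delta$ encodes a box with the same indices. Moreover
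$$\Phi(y+\delta)=\Phi(y)+M\delta$$
for a nonnegative matrix $M$. Optimality in step 1 has two consequences.

- We have $\Phi_k(y)=y_k$ for every $k\in J$, since otherwise $y_k$ could be increased.
- We have $\rho(M_{JJ})<1$. Otherwise a Perron vector $\delta\ge0$ satisfies $M_{JJ}\delta\ge\delta$, and $y$ could be increased along it.

Set $\delta_J=\sum_{r\ge0}M_{JJ}^{\,r}\mathbf 1$, extend it by zero, and put $y'=y+\varepsilon\delta$. For small $\varepsilon>0$, the corresponding box satisfies $L_i'<U_i'$ for $i\in I$, and
$$
\Phi_k(y')=y_k'-\varepsilon\qquad(k\in J). \tag{2}
$$

Call a value in $[L_i,U_i]$ *low* if it is at most $L_i'$, and *high* if it is at least $U_i'$.

*Claim.* For sufficiently small $\varepsilon$, a low node $i\in I$ becomes high after a bounded number of updates with $s_i\ge s_i^+(y')$. Symmetrically, a high node becomes low after a bounded number of updates with $s_i\le s_i^-(y')$.

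If $a_i<0$, one update gives a value of at least $\varphi_i(a_iL_i'+s_i^+(y'))$. By (2), this equals $U_i'+\varepsilon$.

If $a_i\ge0$, consider
$$g_\varepsilon(t)=\varphi_i\big(a_it+s_i^+(y')\big)-t .$$
The function $\varphi_i$ is affine on an interval immediately to the left of $a_iU_i+s_i^+(y)$. Hence there is $\tau\in(0,U_i-L_i)$ such that $g_\varepsilon$ is affine on $[U_i-\tau,U_i]$ for all small $\varepsilon$.

Step 2 found no point, so $g_0>0$ on the compact interval $[L_i,U_i-\tau]$. The same then holds for $g_\varepsilon$ when $\varepsilon$ is small. By (2), $g_\varepsilon(U_i')=\varepsilon$. It follows that $g_\varepsilon$ has a positive minimum on $[L_i,U_i']$. Each update raises the state by at least this minimum until the state is high. This proves the claim.

**The execution.** Take the initial history $h(-1)=U$ and $h(0)=L$. By invariance, all later states remain in the final box. Nodes outside $I$ are therefore constant, and their value counts as both low and high.

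Proceed in phases of a common fixed length. In each phase every node reads only from the preceding phase, or from the initial history in the first phase.

A node in $I$ first reads high values from neighbours with positive weight and low values from neighbours with negative weight, until it is high. It then makes the opposite choices until it is low, and waits for the phase to end. Every other node updates once.

By the claim, every node takes both a low and a high value in each phase, so the next phase can be carried out. Staleness is bounded by twice the phase length. Since $L_i'<U_i'$ for $i\in I$, the execution does not converge. ∎

### A.2 Proof of Proposition 3.2

The positions of a simple stochastic game are sinks of value 0 or 1, or take the maximum, minimum or average of two successors. The game is *stopping* if play reaches a sink almost surely under all strategies. Its monotone value operator then has a unique fixed point in the cube (Condon, 1992).

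Use one node per position. Let $a$ and $b$ be the readouts of its two successors.

- A maximum node stores $(\sigma(a),\sigma(b-a))$, and its readout is their sum.
- A minimum node stores $(\sigma(a),\sigma(a-b))$, and its readout is their difference.
- An average node stores $\sigma((a+b)/2)$.
- A sink stores its value.

These nodes compute the intended operations whenever $a,b\in[0,1]$. A stopping game has no cycle consisting only of maximum and minimum positions. By induction along this acyclic part, all readouts eventually lie in $[0,1]$.

From then on, the execution is asynchronous value iteration. The upper limits of the readouts form a subsolution of the value equations, and the lower limits form a supersolution. By monotonicity and uniqueness, both equal the value vector. The stored coordinates then converge by continuity. ∎

## Appendix B. Proof of Theorem 3.3

We prove (b) and derive (a) at the end. The construction uses only Boolean circuits for the algorithms in the definition of $\mathsf{UPPAD}$, and it takes time polynomial in their size. Fix $x\in D$ for the analysis.

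### B.1 A graph with one sink

Let $\Gamma$ be the End-of-Line graph. Keep its vertices and edges, and add a vertex $(v,w)$ for every vertex $v$ and every candidate certificate $w$. Add the edges

- $(v,w)\to(u,w)$, whenever $u\to v$ is an edge of $\Gamma$ and $w$ is accepted;
- $v\to(v,w(x))$, for every sink $v$ of $\Gamma$;
- $(v,w(x))\to v$, for every source $v\ne0$ of $\Gamma$.

Successors and predecessors remain computable in polynomial time, using the decoder at $v$ and the test at $(v,w)$. The only source is now $0$, and the only sink is $(0,w(x))$. Cycles and isolated vertices may be present.

Number the vertices by integers in $\{1,\dots,N-1\}$, where $N$ is a power of two with polynomially many bits. Give the source the number 1, and treat unused numbers as isolated vertices. The number $s$ of the sink satisfies $2\le s\le N-1$, and $w(x)$ can be read from it.

### B.2 A vector field with one exit

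For integers $0\le a,b\le N$, define
$$
c(a,b)=\sum_{i\to j,\ i\ge b}\big(\mathbf 1[i\le a]-\mathbf 1[j\le a]\big).
$$
This sum has exponentially many terms, but its differences are easy to compute:
$$
\begin{aligned}
c(a,b)-c(a-1,b)&=\mathbf 1[a\ge b\text{ and }a\text{ has a successor}]-\mathbf 1[a\text{ has a predecessor }i\ge b],\\
c(a,b)-c(a,b+1)&=\begin{cases}\mathbf 1[b\le a]-\mathbf 1[j\le a]&\text{if }b\to j,\\0&\text{if }b\text{ has no successor.}\end{cases}
\end{aligned}\tag{3}
$$
The function $c$ vanishes on the left, right and top sides of the grid. Since there is one source and one sink,
$$c(a,0)=c(a,1)=\mathbf 1[1\le a<s].$$

Define $\beta$ on the grid by the following table, in which the sides exclude their corners.

| $(0,0)$ | left | $(0,N)$ | top | $(N,N)$ | right | $(N,0)$ | elsewhere |
|---|---|---|---|---|---|---|---|
| $9/8$ | $1$ | $7/8$ | $3/4$ | $5/8$ | $1/2$ | $3/8$ | $1/4$ |

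Cut every unit cell along the same diagonal, and let $\theta:[0,N]^2\to\mathbb R$ be the piecewise-linear interpolation of $c+\beta$.

Let $Q:\mathbb R\to\mathbb R^2$ have period 1 and interpolate linearly between
$$Q(0)=(1,0),\quad Q(\tfrac14)=(0,1),\quad Q(\tfrac12)=(-1,0),\quad Q(\tfrac34)=(0,-1).$$
Our field is $F=Q\circ\theta$. We call the segment $(s-1,s)\times\{0\}$ the *notch*.

**Lemma B.1.**

1. *$\|F\|_1=1$ everywhere, and $F$ is 16-Lipschitz in $\ell_1$.*
2. *On each side of the square, outside the notch, the inward normal component of $F$ is at least $1/2$.*
3. *In the cell $[s-1,s]\times[0,1]$, let $\xi$ be the first coordinate minus $s-\frac12$. Then $F_2=4|\xi|-1$ and $\xi F_1\le0$. If $|\xi|\le\frac14$, then $F_1=-4\xi$.*

*Proof.* By (3) and the table, the partial derivatives of $\theta$ are at most 2 in absolute value. The map $Q$ is 8-Lipschitz and takes values in the $\ell_1$ unit circle. This gives (1).

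On the left, top and right sides, $\theta$ is within $1/8$ of $1$, $3/4$ and $1/2$ respectively. On the bottom side, it lies in $[9/8,5/4]$ to the left of the notch and in $[1/4,3/8]$ to the right. This gives (2).

In the stated cell, $\theta=3/4-\xi$. This gives (3). ∎

**Lemma B.2 (No recurrence).** *Consider a polygonal path in the square, possibly with infinitely many segments. Suppose each segment, with direction $u$, satisfies $\langle u,F(z)\rangle\ge\|u\|_\infty/8$ at all of its points $z$. Then the path has finite length.*

*Proof.* Suppose not. Parametrize the path as $z(t)$, $t\ge0$, by $\ell_\infty$ arc length, and let $z_0$ be an accumulation point as $t\to\infty$.

Choose $\rho>0$ such that $\|F-F(z_0)\|_1\le1/64$ within $\ell_\infty$ distance $2\rho$ of $z_0$. Choose $t_1$ and $t_2>t_1+\rho$ such that $z(t_1)$ and $z(t_2)$ are both within $\rho/128$ of $z_0$. Then
$$\langle z(t_1+\rho)-z(t_1),F(z_0)\rangle\ge 7\rho/64 .$$
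The chord from $z(t_2)$ to $z(t_1+\rho)$ therefore has inner product at least $6\rho/64$ with $F(z_0)$. Its length is at most $2\rho$, so it has positive inner product with $F$ at each of its points.

This chord and the path on $[t_1+\rho,t_2]$ form a closed polygon with finitely many segments, all making an acute angle with $F$. Subdivide the polygon at its vertices and crossings, and extract a simple directed cycle. The cycle cannot consist of one segment traversed in both directions, so it is a simple closed polygon.

By Hopf's (1935) theorem on turning tangents, its tangent direction has winding number $\pm1$. At a corner, the tangent turns through convex combinations of two directions that are both acute with $F$. The tangent is thus always acute with $F$, so $F$ also has winding number $\pm1$ along the polygon. But $F=Q\circ\theta$ with $\theta$ continuous and real-valued, so its winding number is zero. ∎

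### B.3 A small circuit for the field

A *gate* computes $\sigma(\alpha_0+\alpha_1y'+\alpha_2y'')$ from two earlier gates or leaves. The two leaves are the coordinates of $\pi\in[0,1]^2$. An input bit is a gate with $\alpha_0=x_i$ and $\alpha_1=\alpha_2=0$.

Write $C_g(\pi)$ for the value of gate $g$. Define its *gain* by $\Lambda_g=|\alpha_1|\Lambda'+|\alpha_2|\Lambda''$, where $\Lambda'$ and $\Lambda''$ are the gains of its predecessors and the leaves have gain 1.

**Lemma B.3.** *There is a polynomial-size circuit, with bounded fan-out and coefficients from a fixed finite set, whose two outputs are $\frac12+\kappa F_j(N\pi)$ for $j=1,2$. Both outputs have gain at most 1, and $0<\kappa N\le2^{-9}$.*

*Proof.* We first compute $F(p)$ with affine operations, $\max$ and $\min$.

*Local patterns.* The *pattern* at a grid point $z$ records which points $z'\in z+\{-1,0,1\}^2$ lie in the square, together with the values $\theta(z')-c(z)$. By (3), patterns range over a fixed finite set, and a polynomial-size Boolean circuit computes the pattern from $(x,z)$.

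Since $c(z)$ is an integer and $Q$ has period 1, the pattern determines $F(p)$ as a piecewise-linear function of $p-z$ for $\|p-z\|_\infty\le1$. Each of these finitely many functions is, coordinatewise, a maximum of minima of affine functions (Ovchinnikov, 2002).

Let $\chi$ be the Boolean flag of a pattern and $u$ the value of its function. Summing $\max\{-\chi,\min\{\chi,u\}\}$ over all patterns selects the correct value.

*Finding a nearby grid point.* For $0\le t<2N$ and $j=\log_2N,\dots,0$, set
$$\chi_j=\sigma\big(16(t-2^j)\big),\qquad t\leftarrow t-2^j\chi_j .$$
This yields the bits of the integer part of the original $t$, provided that $t$ is at distance at least $1/16$ from the integers.

Apply the procedure to both coordinates of $p+(i/8,i/8)$ for $i=0,\dots,4$. Each coordinate violates the distance condition for at most one $i$. At least three of the five copies therefore compute $F(p)$ exactly, and so does their coordinatewise median.

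*Conversion to gates.* Apart from powers of two, only finitely many constants occur. Powers of two are obtained by repeated doubling or halving. All intermediate values are bounded in absolute value by $R/2$, for a power of two $R$ with polynomially many bits.

Store a value $u$ as $\frac12+u/R$. Each operation then becomes a bounded number of gates from a fixed set, and halving chains put inputs and constants into this form. Copy gates bound the fan-out.

Finally, append gates $y\mapsto\sigma(y/2+1/4)$ to both outputs. Each one halves both the gain and the coefficient of $F_j$. Gains are at most exponential in the circuit size, so polynomially many such gates suffice. ∎

### B.4 The network

For $z\in\mathbb R^2$, put
$$\ell_1(z)=2z_1,\qquad \ell_2(z)=2z_2,\qquad \ell_3(z)=-2z_1-2z_2 .$$
These forms sum to zero, so $\max_i\ell_i(z)\ge\|z\|_\infty$.

A *message* is a triple $(y,q,e)$ consisting of a value, a tag $q\in[0,1]^2$ and an error $e\ge0$. All three are linear functions of the state of one node, so they are read together. A message is *sound* for gate $g$ if
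$$
|y-C_g(\pi)|\le\Lambda_g\min\{1,\ e+\|q-\pi\|_\infty\}\qquad\text{for every }\pi\in[0,1]^2. \tag{4}
$$

One node, the *solver*, stores a position $\pi$. It supplies the leaf messages $(\pi_j,\pi,0)$, which are sound at any age.

**Gate nodes.** Each gate is a node with six coordinates. On reading $(y',q',e')$ and $(y'',q'',e'')$ from its predecessors, it sets
$$
\begin{aligned}
y&\leftarrow\sigma(\alpha_0+\alpha_1y'+\alpha_2y''),\\
q&\leftarrow q',\\
r_i&\leftarrow\sigma\big(e'+e''+\ell_i(q'-q'')\big)\qquad(i=1,2,3).
\end{aligned}
$$
Its error is $e=r_1+r_2+r_3$, which satisfies
$$e\ge\min\{1,\ e'+e''+\|q'-q''\|_\infty\}.$$
For every $\pi$, the minimum in (4) for each incoming message is therefore at most the minimum for the outgoing one. Since $\sigma$ is 1-Lipschitz, sound inputs give a sound output.

A *collector* node with seven coordinates combines the tags and errors of the two output gates in the same way, and copies both of their values. By induction on depth, in any admissible execution all messages read after some finite time are sound.

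**The solver.** The solver has eleven coordinates: $\pi,\hat y,\lambda^+,\lambda^-\in[0,1]^2$ and $r\in[0,1]^3$. On reading $(y_1,y_2,q,e)$ from the collector, it makes the simultaneous assignments
$$
\begin{aligned}
\hat y&\leftarrow y,\\
r_i&\leftarrow\sigma\big(e+\ell_i(q-\pi)\big),\\
\lambda_j^\pm&\leftarrow\sigma\big(\pm(\hat y_j-\tfrac12)-9(r_1+r_2+r_3)\big),\\
\pi&\leftarrow\sigma(\pi+\lambda^+-\lambda^-).
\end{aligned}
$$
All of these updates have the form (1), with blocks from a fixed finite list, and the graph has bounded degree.

Fix an admissible execution. Let $p_k$ be the value of $N\pi$ after the $k$th update of the solver. Put $\gamma=\kappa N\le2^{-9}$, and let $\Pi$ be the projection onto $[0,N]^2$.

**Lemma B.4 (Stale messages cannot mislead).** *For all large $k$ we have $p_{k+1}=\Pi(p_k+\gamma u_k)$, where:*

1. *each coordinate of $u_k$ lies between $0$ and the same coordinate of $F(p_{k-2})$;*
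2. *$\langle u_k,F(p_{k-2})\rangle\ge\|u_k\|_\infty/4$.*

*Proof.* Let $u_k$ be the value of $(\lambda^+-\lambda^-)/\kappa$ after update $k$. It is computed from the values of $\hat y$ and $r$ after update $k-1$. Those were computed from a single collector message and from $p_{k-2}$.

Put $\hat F_j=(\hat y_j-\frac12)/\kappa$ and $\eta=(r_1+r_2+r_3)/\kappa$, and abbreviate $F=F(p_{k-2})$. Once the collector message is sound, (4) and the bound on the gains give $|\hat F_j-F_j|\le\eta$. Moreover,
$$u_{k,j}=\operatorname{sign}(\hat F_j)\max\{0,\ |\hat F_j|-9\eta\}.$$
If $u_{k,j}\neq0$, then $F_j$ has the same sign and $|u_{k,j}|\le|F_j|-8\eta$. This proves (1). It also shows that $\eta<1/8$ whenever $u_k\ne0$.

In that case, choose $j$ to maximize $|\hat F_j|$. Then $|u_{k,j}|=\|u_k\|_\infty$ and $|F_j|\ge\frac12-2\eta\ge\frac14$. The other coordinate contributes a nonnegative amount to the inner product, which proves (2). ∎

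### B.5 Convergence

**Lemma B.5.** *The sequence $p_k$ converges.*

*Proof.* Discard finitely many updates and renumber, so that Lemma B.4 holds for all $k\ge-4$. Each step then has $\ell_1$ length at most $\gamma$.

*Case 1: the projection is never active for $k\ge0$.* Every point $z$ of the segment $[p_k,p_{k+1}]$ is within $3\gamma$ of $p_{k-2}$. Hence
$$\langle u_k,F(z)\rangle\ge\big(\tfrac14-48\gamma\big)\|u_k\|_\infty\ge\|u_k\|_\infty/8 .$$
By Lemma B.2 the path has finite length, so it converges.

*Case 2: the projection is active at some step $k\ge0$.* Then $p_{k-2},p_{k-1},p_k$ are within $3\gamma$ of one side, and $F(p_{k-2})$ has a strictly outward component for that side. At the point of the side nearest to $p_{k-2}$, the inward component of $F$ is less than $48\gamma<1/2$. By Lemma B.1, that point lies in the notch.

Write $\xi_l$ for the first coordinate of $p_l$ minus $s-\frac12$. Since $F_2(p_{k-2})<0$, we have $|\xi_{k-2}|<1/4$.

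We claim that, for every $l\ge k-2$, we have $|\xi_l|<1/4$ and the second coordinate of $p_l$ is at most $3\gamma$. Suppose this holds up to $l$. The point $p_{l-2}$ is within $2\gamma$ of $p_l$, so it lies in the cell of Lemma B.1(3).

- If $|\xi_l|\le1/8$, the step is too short for $|\xi_{l+1}|$ to reach $1/4$.
- If $|\xi_l|>1/8$, then $\xi_{l-2}$ has the sign of $\xi_l$, so the step does not increase $|\xi|$.
- If $l\ge k$, then $F_2(p_{l-2})<0$, so the second coordinate does not increase. For $l<k$, the bound on the second coordinate of $p_{l+1}$ is already known.

This proves the claim, and shows that the second coordinate converges. For $l\ge k$, the first coordinate obeys
$$
\xi_{l+1}=\xi_l-\mu_l\xi_{l-2}=(1-\mu_l)\xi_l+\mu_l(\xi_l-\xi_{l-2}),\qquad 0\le\mu_l\le4\gamma .
$$
If $\sum_l\mu_l<\infty$, the increments are summable and $\xi_l$ converges.

Otherwise let $\bar\xi=\limsup|\xi_l|$. The first form of the recurrence gives $\limsup|\xi_l-\xi_{l-2}|\le8\gamma\bar\xi$. Since $\sum_l\mu_l=\infty$, the second form then gives $\bar\xi\le8\gamma\bar\xi$. Hence $\bar\xi=0$. ∎

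**Completion of the proof of (b).** Let $p_\infty=N\pi_\infty$ be the limit. By continuity and induction on depth, the message of each gate $g$ converges to $(C_g(\pi_\infty),\pi_\infty,0)$. The coordinates of the collector and the remaining coordinates of the solver converge in turn, to values determined by $\pi_\infty$. In particular $u_k\to F(p_\infty)$, so
$$p_\infty=\Pi\big(p_\infty+\gamma F(p_\infty)\big).$$

Since $F$ has no zeros, $p_\infty$ lies on the boundary. By Lemma B.1(2), it lies in the notch. There the equation requires $F_2\le0$ and $F_1=0$, so
$$p_\infty=(s-\tfrac12,\,0).$$
Every admissible execution thus has the same limit.

Now attach an acyclic circuit of untagged gates that reads $\pi_1$. It extracts the bits of $\lfloor N\pi_1\rfloor$ as in Lemma B.3, recovers $w(x)$, and computes $f(x)$. The extraction is exact at $s-\frac12$. By continuity and induction on depth, the outputs converge to the bits of $f(x)$. ∎

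**Proof of (a).** Take $w(x)$ to be the fixed point of $\mathcal N$ in lowest terms, padded to a fixed length. The first fact in Section 2 supplies the End-of-Line instance and the decoder, and the test is one exact evaluation of the update. All these circuits can be built from $\mathcal N$ in polynomial time.

The construction above then yields the bits of each coordinate $a/b$ of $h^\star$. Here $0\le a\le b$ and $1\le b<2^k$, for a known polynomial bound $k$. It remains to turn these bits into the real number $a/b$, which is the only fixed point of
$$H(y)=2^{-k}\big(a+(2^k-b)y\big).$$

The product of $y\in[0,1]$ with a bit $\chi$ is $\sigma(y+\chi-1)$. Horner's rule therefore computes $H$ with $O(k)$ gates from a fixed set, all nondecreasing in their inputs. Feed the output back into a node storing $y$.

In every admissible execution, monotonicity gives
$$\limsup y\le H(\limsup y),\qquad \liminf y\ge H(\liminf y).$$
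The slope of $H$ is less than 1, so $y\to a/b$. The other gates in the loop then converge by continuity. ∎

## Appendix C. Proof of Proposition 4.3

By Theorem 3.3(b), it suffices to find a canonical, verifiable approximation of $h^\star$ that can be computed from any approximate fixed point.

Let $\Delta=2^{-\mathrm{poly}(|x|)}$ be sufficiently small, with $\Delta\le2^{-r(|x|)}$, and put $\varepsilon=\Delta/(16(n+1))$. Evaluate $G=T_x-\mathrm{id}$ deterministically to accuracy $\Delta^2$. Say that $z$ *passes* if the computed norm of $G(z)$ is at most $3K\Delta$.

Every point within $\Delta$ of $h^\star$ passes, and every passing point is within $4K^2\Delta$ of $h^\star$. Finding a passing point is in PPAD.

**Refinement.** Hypothesis (2) gives $\|DG(h^\star)^{-1}\|\le K$. At a passing point $z$, the finite-difference Jacobian with step $\Delta$ differs from $DG(h^\star)$ by $O(\Delta)$. The computed value of $G(z)$ differs from $DG(h^\star)(z-h^\star)$ by $O(\Delta^2)$. The implied constants are polynomial in $n$ and $K$.

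One Newton step with these quantities therefore gives a point $R(z)$ within $O(\Delta^2)$ of $h^\star$. For small $\Delta$, this distance is at most $\varepsilon$.

**Canonical rounding.** For $j=0,\dots,n$, tile space by cubes of side $\Delta$, shifted by $j\Delta/(n+1)$ in every coordinate. Call the centre $z$ of a cube *good* if $z$ passes and $R(z)$ lies in that cube, at distance at least $4\varepsilon$ from its boundary.

Each coordinate of $h^\star$ is closer than $8\varepsilon$ to a wall in at most one tiling. Some tiling thus contains $h^\star$ with margin $8\varepsilon$, and the centre of that cube is good.

Conversely, the cube of a good centre contains $h^\star$ with margin $3\varepsilon$. It therefore contains $R(y)$ in its interior for every passing $y$. From any passing $y$ we can thus list all good centres, by testing one cube in each tiling.

Let $w(x)$ be the good centre with the smallest $j$. It is within $\Delta$ of $h^\star$ and does not depend on $y$. To verify a candidate $w$, check that it passes and that this procedure, started from $w$, returns $w$. ∎

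## Appendix D. Realization by a cellular sheaf

Consider a network (1) without isolated nodes. Give nodes and edges stalks $\mathbb R^d\oplus\mathbb R^d$, and define the shared mixing matrix by $W(h,h')=(0,h)$. For an edge $e=\{v,u\}$, put $\omega=\sqrt{\deg v\,\deg u}$ and
$$
\mathcal F_{v\triangleleft e}=\begin{pmatrix}I&-A_{vv}\\0&\omega A_{uv}\end{pmatrix},\qquad
\mathcal F_{u\triangleleft e}=\begin{pmatrix}0&\omega A_{vu}\\I&-A_{uu}\end{pmatrix}.
$$

The operator $I-\Delta_{\mathcal F}$ has diagonal blocks
$$I-(\deg v)^{-1}\sum_{e\ni v}\mathcal F_{v\triangleleft e}^\top\mathcal F_{v\triangleleft e}$$
and off-diagonal blocks $\omega^{-1}\mathcal F_{v\triangleleft e}^\top\mathcal F_{u\triangleleft e}$. Their upper-right $d\times d$ corners are $A_{vv}$ and $A_{vu}$ respectively. The first half of the sheaf convolution at $v$ is therefore
$$A_{vv}h_v+\sum_{u\sim v}A_{vu}h_u .$$

Adding $(b_v(x),0)$ and applying $\sigma$ reproduces (1) on the first half of each stalk. The second half is discarded by $W$ and is never read, so it converges whenever the first half does. The sheaf network thus inherits the equilibrium and the delay tolerance of the original network. ∎
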